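# Correctness of the BeCaus Test: A One-Variable-at-a-Time Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding from recorded signals which of two variables drives the other is a basic problem in the study of dynamical systems. The BeCaus test of Liu, Huang, Li, Yang, and Mei addresses it by asking four solvability questions about Hankel matrices. Their main theorem gives conditions under which the answers distinguish six causal relations in a linear time-invariant system. We give a short, self-contained proof of this theorem. The proof rests on the observation that each question depends on the role of a single variable: it detects either that the variable is an output or that it is the entire input. Verifying this takes a dimension count and two cases, and it requires neither of the lemmas quoted in the original proof. The same reasoning shows that one feedthrough hypothesis can be dropped and that the other can be replaced by a necessary and sufficient condition.

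## I. Introduction

### A. Background and Motivation

A signal can help to predict another without driving it, for example when both respond to a hidden source. Liu, Huang, Li, Yang, and Mei [1] therefore define causality through the input and output roles that two signals play in a dynamical system. Their Behavior-enabled Causality (BeCaus) test recovers these roles from one recorded trajectory, even when some signals are unobserved.

The correctness theorem [1, Theorem 3] asserts a table with six causal relations and four tests. Its original proof checks the table row by row, using separate response equations for each causal structure that has an observed output. This paper reads the table by columns. Each column has a simple meaning, and that meaning can be verified directly from the system equations.

### B. Literature Review

*Causality tests:* Granger's criterion [2] compares predictions made with and without the history of a candidate cause. The BeCaus test instead examines which futures are compatible with a recorded past. The problem formulation, the test, and Theorem 1 below are all due to [1], which is the closest earlier work and contains the only previous proof known to us. We retain three devices from that proof: choosing an output value outside a column space, varying a free input, and exchanging the two variables.

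*Behavioral system theory:* The view that inputs are free and that outputs do not anticipate them belongs to Willems' framework [3]. The fundamental lemma [4] says that the windows of a sufficiently rich trajectory span all trajectories of that length. State-space treatments appear in [6], [7], and the rank criterion used in [1] is due to Markovsky and Dörfler [5]. The other lemma used in [1], that a long enough past determines the state, comes from Markovsky and Rapisarda [8]. Our dimension count and our observability argument are the standard elementary arguments behind these last two results, and we write both out.

### C. Statement of Contributions

Firstly, we prove [1, Theorem 3] at full strength by reducing its table to two equivalences about one variable. The proof invokes no result from the literature. It needs no two-step response formulas and no description of the states compatible with a partially observed past.

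Secondly, we determine what the feedthrough hypotheses contribute. The condition $D_{11}\neq0$ is unnecessary. The condition $D_{22}\neq 0$ matters only for partial causality, where it is necessary and sufficient that the latent input enter the system equations at all.

### D. Organization

Section II fixes notation, and Section III recalls the problem. Section IV states the test and the theorem and gives the complete proof. Section V compares the two proofs and weakens the hypotheses. Section VI concludes.

## II. Notations, Definitions, and Preliminaries

### A. Basic Notations

We write $\operatorname{col}(\cdot)$ for vertical stacking and $\operatorname{im}M$ for the column space of a matrix $M$. For a sequence $w(1),\dots,w(T)$, the Hankel matrix $\mathscr H_L(w)$ has the columns
$$
\operatorname{col}\big(w(j),\dots,w(j+L-1)\big),\qquad j=1,\dots,T-L+1 .
$$

### B. Behavioral System Theory

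Consider the linear time-invariant (LTI) system
$$
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t), \tag{1}
$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^k$. Its *behavior on $L$ steps*, denoted by $\mathscr B_L$, is the vector space of sequences $(u,y)$ on the times $1,\dots,L$ that satisfy (1) for some state sequence.

Let $\mathscr O_\tau=\operatorname{col}(C,CA,\dots,CA^{\tau-1})$. We take the representation to have minimal state dimension. Thus $n$ is the *order* of the system, and the *lag* $\ell$ is the least positive integer with $\operatorname{rank}\mathscr O_\ell=n$. Remark 1 covers nonminimal representations. Controllability is not assumed.

## III. Causal Relations and Problem Statement

### A. Causal Relations

Split $u=\operatorname{col}(u_1,u_2)$ and $y=\operatorname{col}(y_1,y_2)$ into blocks of positive dimension, and write accordingly
$$
B=\begin{bmatrix}B_1&B_2\end{bmatrix},\qquad
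C=\begin{bmatrix}C_1\\C_2\end{bmatrix},\qquad
D=\begin{bmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{bmatrix}.
$$
Two signals, $\theta(t)\in\mathbb R^m$ and $\psi(t)\in\mathbb R^p$, are observed. Following [1], they are assumed to stand in one of the relations of Table I.

**Table I.** The four causal structures and six relations.

| Structure | Relation | $\theta$ | $\psi$ | Unobserved |
|---|:-:|:-:|:-:|:-:|
| (I) Independence | 1 | $u_1$ | $u_2$ | $y$ |
| (II) Full causality | 2 | $u$ | $y$ | none |
| (II) Full causality | 3 | $y$ | $u$ | none |
| (III) Partial causality | 4 | $u_1$ | $y$ | $u_2$ |
| (III) Partial causality | 5 | $y$ | $u_1$ | $u_2$ |
| (IV) Latent common cause | 6 | $y_1$ | $y_2$ | $u$ |

### B. Problem Formulation

Let $(u_{\rm d},y_{\rm d})\in\mathscr B_T$, and let $(\theta_{\rm d},\psi_{\rm d})$ be its observed part. The task is to recover the relation from the observed part alone. The data must be rich enough in the following sense, which is [1, Definition 4] with the two-step horizon used by the test.

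**Definition 1 (Identifiable Time Series).** The series $(\theta_{\rm d},\psi_{\rm d})$ is *identifiable* if, for some $T_{\rm ini}>\ell$ and $L=T_{\rm ini}+2$,
$$
\operatorname{rank}\mathscr H_L\big(\operatorname{col}(u_{\rm d},y_{\rm d})\big)=kL+n. \tag{2}
$$

As in [1], this condition concerns the complete trajectory, including the unobserved signal, and the test is run with this $T_{\rm ini}$.

## IV. Correctness of the BeCaus Test for Deterministic LTI Systems

Let $\Theta_{\rm p}$ consist of the first $T_{\rm ini}$ block rows of $\mathscr H_L(\theta_{\rm d})$, and let $\Theta_1,\Theta_2$ be the remaining two. Define $\Psi_{\rm p},\Psi_1,\Psi_2$ from $\psi_{\rm d}$ in the same way. Stack the first $T_{\rm ini}$ samples of the two signals into $\theta_{\rm ini}$ and $\psi_{\rm ini}$.

For candidate futures $\theta_{\rm f}=(\theta_{\rm f}(1),\theta_{\rm f}(2))$ and $\psi_{\rm f}=(\psi_{\rm f}(1),\psi_{\rm f}(2))$, consider the one-step equation
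$$
\operatorname{col}(\Theta_{\rm p},\Psi_{\rm p},\Theta_1,\Psi_1)\,g
=\operatorname{col}\big(\theta_{\rm ini},\psi_{\rm ini},\theta_{\rm f}(1),\psi_{\rm f}(1)\big) \tag{3}
$$
and the two-step equation
$$
\operatorname{col}(\Theta_{\rm p},\Psi_{\rm p},\Theta_1,\Theta_2,\Psi_1,\Psi_2)\,g
=\operatorname{col}\big(\theta_{\rm ini},\psi_{\rm ini},\theta_{\rm f},\psi_{\rm f}\big). \tag{4}
$$
"Solvable" always means solvable for $g$.

**Definition 2 (BeCaus Test [1, Definition 5]).** Evaluate the following four statements, and return the relation whose row in Table II matches the answers.

- ① For every $\theta_{\rm f}$, exactly one $\psi_{\rm f}$ makes (4) solvable.
- ② For every $\psi_{\rm f}$, exactly one $\theta_{\rm f}$ makes (4) solvable.
- ③ For some $\theta_{\rm f}(1),\psi_{\rm f}(1),\psi_{\rm f}(2)$, equation (3) is solvable but no $\theta_{\rm f}(2)$ makes (4) solvable.
- ④ For some $\theta_{\rm f}(1),\psi_{\rm f}(1),\theta_{\rm f}(2)$, equation (3) is solvable but no $\psi_{\rm f}(2)$ makes (4) solvable.

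**Table II.** The decision rule (✓: true, ✗: false).

| ① | ② | ③ | ④ | Relation |
|:-:|:-:|:-:|:-:|:-:|
| ✗ | ✗ | ✗ | ✗ | 1 |
| ✓ | ✗ | ✓ | ✗ | 2 |
| ✗ | ✓ | ✗ | ✓ | 3 |
| ✗ | ✗ | ✓ | ✗ | 4 |
| ✗ | ✗ | ✗ | ✓ | 5 |
| ✗ | ✗ | ✓ | ✓ | 6 |

**Theorem 1 (Causality-Discoverable Systems [1, Theorem 3]).** *Suppose that $D_{11}\ne0$, $D_{22}\ne0$, and each of the matrices $[C_i,D_{i1},D_{i2}]$, $i=1,2$, has linearly dependent rows. Then, in each of the six relations and for every identifiable time series, the BeCaus test returns the true relation.*

*Proof.* We show that
$$
\text{① holds}\iff\theta\text{ is the entire input},\qquad
\text{④ holds}\iff\theta\text{ is an output}. \tag{5}
$$
These are columns ① and ④ of Table II. Columns ② and ③ follow by exchanging $\theta$ and $\psi$. (In Relations 1 and 6, also exchange the block indices 1 and 2, which preserves the hypotheses.)

Call an element of $\mathscr B_L$ a *continuation* if its $\theta$ and $\psi$ agree with the data at the times $1,\dots,T_{\rm ini}$. The first $L$ samples of $(u_{\rm d},y_{\rm d})$ form a continuation. If we overwrite inputs of a continuation at time $L-1$ or $L$ and rerun (1) from the same $x(1)$, earlier samples do not change, so we obtain another continuation.

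An element of $\mathscr B_L$ is a linear function of $x(1),u(1),\dots,u(L)$, so $\dim\mathscr B_L\le n+kL$. The columns of the matrix in (2) lie in $\mathscr B_L$, and by (2) they therefore span it. Deleting the unobserved rows, we see that (4) is solvable exactly when some continuation has the prescribed observed samples at times $L-1$ and $L$. The same holds for (3), with time $L-1$ alone.

**Case 1: $\theta$ is an output (Relations 3, 5, 6).** By (1), $y_i(t)$ always lies in the proper subspace $\operatorname{im}[C_i,D_{i1},D_{i2}]$. Hence there is a value that $\theta$ takes on no trajectory. With this value as $\theta_{\rm f}(2)$, equation (4) is never solvable. So ① fails, and ④ holds with $\theta_{\rm f}(1),\psi_{\rm f}(1)$ taken from the data at time $L-1$.

**Case 2: $\theta$ is an input (Relations 1, 2, 4).** Whenever (3) is solvable, we can overwrite $\theta(L)$ in a corresponding continuation by any prescribed $\theta_{\rm f}(2)$. So ④ fails. It remains to decide ①.

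*(a) $\theta=u_1$ (Relations 1, 4).* Add a vector $e$ to $u_2(L)$ in any continuation. This leaves $\theta$ unchanged. It changes $\psi(L)$ by $e$ in Relation 1 and by $\operatorname{col}(D_{12},D_{22})e$ in Relation 4. Since $D_{22}\neq0$, the change is nonzero for a suitable $e$. So ① fails.

*(b) $\theta=u$ (Relation 2).* Overwriting $u(L-1)$ and $u(L)$ realizes every $\theta_{\rm f}$. Two continuations with the same $\theta_{\rm f}$ have the same input throughout. Their outputs therefore differ at time $t$ by $CA^{t-1}\xi$, where $\xi$ is the difference of their initial states. The outputs agree for $t\le T_{\rm ini}$, so $\mathscr O_\ell\xi=0$ and hence $\xi=0$. So ① holds.

This proves (5). ∎

**Remark 1.** Minimality is only a convenience. In any representation, the input is free and the zero-input outputs form $\operatorname{im}\mathscr O_\tau$, so $\dim\mathscr B_\tau=k\tau+\operatorname{rank}\mathscr O_\tau$ for all $\tau$. Hence $k$ and $\operatorname{rank}\mathscr O_\tau$ depend only on the behavior, and this rank equals the order $n$ for $\tau\ge\ell$. The dimension count thus remains valid. In Case 2(b), $\mathscr O_\ell\xi=0$ then gives $\mathscr O_L\xi=0$, which is all that is needed.

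## V. Comparison with the Original Proof and Further Discussions

### A. Comparing the two proofs

The proof in [1] starts from the two lemmas quoted from [5] and [8]. It introduces an additional Hankel equation for the latent signal and considers the states compatible with the observed past. It then writes three systems of two-step response equations, numbered (8), (10), and (11) there. Even after using symmetry, it makes ten separate verifications for Relations 2, 4, and 6, and it treats Relation 1 on its own.

The main saving comes from using the output equation at time $L$ directly. In [1], the last output is expanded in terms of the preceding state and two inputs. The rank hypothesis must then be transferred to larger matrices containing $CA$ and $CB$. But a value outside $\operatorname{im}[C_i,D_{i1},D_{i2}]$ is impossible whatever the state and the inputs are, so it does not matter which signals are observed. Case 1 alone thereby replaces six of the ten verifications. Case 2 covers the other four together with Relation 1.

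Latent signals need no separate treatment, because they only amount to deleting rows of a Hankel matrix. Observability is used once, in Case 2(b).

### B. Weakening the hypotheses

The proof never uses $D_{11}\neq0$. Up to symmetry, it needs $D_{22}\ne0$ only for test ① in Relation 4. Perturbing the latent input at an earlier time gives the exact condition there.

**Proposition 2 (Latent Inputs without Feedthrough).** *Let (1) be minimal, let the data be identifiable, and let each $[C_i,D_{i1},D_{i2}]$ have linearly dependent rows. Then the BeCaus test is correct in Structures (I), (II), and (IV). In Structure (III), it is correct if and only if $\operatorname{col}(B_2,D_{12},D_{22})\ne0$.*

*Proof.* Only ① in Relation 4 has to be reconsidered. If $\operatorname{col}(D_{12},D_{22})\neq0$, then Case 2(a) applies.

Suppose that $D_{12}$ and $D_{22}$ vanish but $B_2\neq0$. Then $\mathscr O_\ell B_2\ne0$, so the least $j\geq0$ with $CA^jB_2\ne0$ satisfies $j<\ell$. (This is the familiar bound of the relative degree by the lag; compare [9, Lemma 9].) Choose $e$ with $CA^jB_2e\ne0$, and add it to $u_2(L-1-j)$ in any continuation. The signal $\theta$ and all outputs before time $L$ are unchanged, while $\psi(L)$ changes by $CA^jB_2e$. Since $u_2$ is unobserved, the result is again a continuation. So ① fails, as required.

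Finally, if $B_2$, $D_{12}$, and $D_{22}$ all vanish, then $u_2$ does not enter (1). The argument of Case 2(b) shows that ① holds, and the test returns Relation 2 instead of Relation 4. ∎

**Remark 2.** Weaker hypotheses for the individual structures are listed in [1, Remark 3], and our argument covers them as well. Case 1 needs only a value that the observed output never takes. In Structure (III), it therefore suffices that $[C,D]$ have dependent rows and $\operatorname{col}(D_{12},D_{22})\neq0$. Structure (IV) is covered by Proposition 2.

In Structure (II), it suffices that $D$ have dependent rows. To see this, we only need to redo Case 1 for Relation 3. There all of $(u,y)$ is observed, so, as in Case 2(b), all continuations share $x(1)$ and hence $x(L-1)$. Thus $\theta(L-1)$ lies in the proper affine subspace $Cx(L-1)+\operatorname{im}D$, and ① fails. Prescribing the recorded sample at time $L-1$ also fixes $x(L)$. Then $\theta(L)$ lies in $Cx(L)+\operatorname{im}D$, and ④ holds.

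## VI. Conclusion and Discussion

Under the hypotheses of [1], the BeCaus test asks of each variable whether it is an output and whether it is the entire input. Its correctness follows from three facts: an output omits some value, an input can be overwritten, and the entire input together with the past determines the output.

The proof also shows how strong the row-rank hypothesis is, since it imposes a static linear constraint on each output block. Remark 2 weakens this requirement for full causality. An exact replacement in the presence of latent inputs is not addressed here.
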